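# BAYES INFERENCE WITH A MAXIMUM ENTROPY PRIOR: THE INFORMATION INDEX AS A BAYES FACTOR AND THE DOUBLE COUNTING OF OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

□ *Among priors on univariate distributions whose mean quantile function is that of a model, exactly one weights every quantile partition by* $e^{-BK}$*, where* $K$ *is the quantized Kullback–Leibler information. This prior is the entropic measure of von Renesse and Sturm, and we derive its posterior. For fixed* $B$ *and smooth positive models on a compact interval, posterior model probabilities converge to weights proportional to* $(1-ID)^B$*, where* $ID$ *is the information index of fit, times the prior weight and an endpoint factor. The posterior for the distribution itself counts every observation twice. Whenever the true information is finite, it is correctly centered but has half the correct variance, so that 95% intervals have limiting coverage 83.4%. For continuous, positive, nonconstant density ratios, no hyperprior on* $B$ *repairs this. Under a moment condition, the factor one half holds for all priors whose quantile function is a subordinator bridge with a regular Lévy density. An added Dirichlet layer restores the variance and preserves the Bayes factors.*

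**Keywords** Bayes factor; Bernstein–von Mises theorem; Dirichlet process; Entropic measure; Power posterior; Spacings.

**JEL Classification** C11; C14; C52.

## 1. INTRODUCTION

The fit of a model $F^*$ to a data-generating distribution $F_0$ can be measured by

$$K(F_0:F^*)=\int\log\frac{f_0}{f^*}\,dF_0,\qquad ID(F_0:F^*)=1-e^{-K(F_0:F^*)}. \tag{1}$$

When $F^*$ is the maximum entropy (ME) model with the moments of $F_0$, $K$ is a difference of entropies (Soofi et al., 1995).

Mazzuchi et al. (2008) sought a prior that expresses uncertainty about an ME model and leads to Bayesian inference about (1). They gave the unknown $F$ a Dirichlet process prior (Ferguson, 1973) with mean $F^*$ and strength of belief $B$, and evaluated a quantized entropy on posterior draws. Two features of that prior separate it from their aim. First, on a partition its density is proportional to

$$\exp\Big\{-B\sum_k\Delta F^*_k\log\frac{\Delta F^*_k}{\Delta F_k}\Big\}\prod_k\frac1{\Delta F_k}, \tag{2}$$

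which involves the reversed information $K(F^*:F)$. Second, for distinct observations its marginal likelihood is a constant times the likelihood of $F^*$ (Antoniak, 1974; Carota and Parmigiani, 1996). Bayes factors between two such models therefore ignore a common $B$.

The ME principle calls for weights $\exp\{-BK(F:F^*)\}$; see Skilling (1989). This article determines what Bayes' rule does with such a prior. There are three main findings.

1. *The index of fit is a limiting Bayes factor.* For smooth positive models on a compact interval, the posterior over models is asymptotically a power posterior. For fixed $B$ it converges to the prior times $(1-ID)^B$, up to an endpoint factor (Theorem 4).
2. *Every observation is counted twice.* If $K(F_0:F^*)<\infty$ and $B$ is fixed, the posterior of $F$ is centered at the empirical distribution with half the sampling variance (Theorem 2). For continuous, positive, nonconstant density ratios, no hyperprior on $B$ gives a Bernstein–von Mises theorem (Theorem 3).
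3. *The double counting does not depend on the choice of entropy.* Under a moment condition it holds for all quantile processes built from regular subordinators (Theorem 5). For the stable subordinators, which correspond to Tsallis entropies, the Bayes factor selects the worse of two smooth positive models (Theorem 6).

The prior itself is not new. It is the entropic measure that von Renesse and Sturm (2009) constructed as the invariant law of the Wasserstein diffusion. Their change of variable formula contains the entropy term and endpoint factor that appear in Theorem 4. That formula holds almost surely under the prior, whose draws are singular, so it gives no limit for data from a density. To our knowledge, the large sample behavior of the posterior has not been studied.

Hjort and Walker (2009) developed other priors for quantile functions. Hjort and Petrone (2007) studied quantiles when $F$ is a Dirichlet process, a case in which the posterior variance is correct. Incorrect posterior limits are known for several discrete priors (James, 2008; De Blasi et al., 2013) and for Dirichlet processes with a hyperprior on $B$ (Linero, 2026). The priors studied here are supported on continuous distributions.

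Section 2 characterizes the prior and finds its posterior. Section 3 treats the index of fit, and Section 4 treats other entropies. Section 5 covers computation and examples, and Section 6 concludes. All proofs are in the Appendix.

## 2. THE MAXIMUM ENTROPY PRIOR

Let $F^*$ have a positive density $f^*$ on an interval. Except when models are compared, we apply the transformation $x\mapsto F^*(x)$, so that $F^*$ is uniform on $[0,1]$. On this scale $F_0$ is assumed to have a density $h$, and $K(F_0:F^*)=\int h\log h$.

### 2.1. Quantized Information

Let $Q$ be the quantile function of $F$, with $Q(0)=0$ and $Q(1)=1$. Take positive $p_1,\dots,p_q$ summing to one, and cut $[0,1]$ at the quantiles of levels $p_1,\ p_1+p_2,\dots$. If the cells have lengths $v_1,\dots,v_q$, the quantized information is

$$K_q(p,v)=\sum_{k=1}^q p_k\log\frac{p_k}{v_k}. \tag{3}$$

This is the negative of the quantized entropy of Mazzuchi et al. (2008) with window size zero.

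**Theorem 1.** *Fix $B>0$. Exactly one prior has the following two properties.*

*(a) $EQ(u)=u$ for all $u$.*

*(b) For every $q\ge2$ there is a $\sigma$-finite measure $r_q$ on the open simplex, not depending on $p$, such that for every $p$ the law of $v$ is proportional to $\exp\{-BK_q(p,v)\}\,r_q(dv)$.*

*Under this prior, $Q$ is a Dirichlet process whose parameter is $B$ times Lebesgue measure.*

We call it the ME prior and denote it by $\mathcal E(B,F^*)$. It differs from (2) only in that the Dirichlet process is placed on $Q$ instead of $F$. Since $Q$ is strictly increasing, $F$ is continuous.

### 2.2. Posterior Distribution

Write $N=n+1$. Let $x_1<\dots<x_n$ be the ordered values of the sample $X_1,\dots,X_n$, and put $x_0=0$ and $x_N=1$. For $i=0,\dots,n$, the gap $(x_i,x_{i+1})$ has length $V_i$, unknown probability $D_i$ under $F$, and true probability $\Delta_i$ under $F_0$.

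In the Bayesian model $X_j=Q(U_j)$, with the $U_j$ uniform and independent of $Q$. Hence $D$ is uniform on the simplex, and given $D$ the vector $V$ is Dirichlet with parameters $BD_i$. The posterior density of $D$ is therefore

$$\pi(D\mid X)\ \propto\ \prod_{i=0}^n\frac{V_i^{BD_i}}{\Gamma(BD_i)}=\prod_{i=0}^n BD_i\,\frac{V_i^{BD_i}}{\Gamma(1+BD_i)}. \tag{4}$$

The sample has a positive marginal density. So (4) is the only posterior up to Lebesgue null sets, although the model is not dominated.

Let $\gamma$ be Euler's constant. Put $\ell_i=\log(NV_i)$, $a_i=B\ell_i/N$, and

$$\widehat K_n=-\frac1N\sum_i\ell_i-\gamma,\qquad \tau_n=\frac{B^2}{N}+\sum_i\min(a_i^2,|a_i|). \tag{5}$$

The statistic $\widehat K_n$ is the bias-corrected first order spacings estimate of $K$; compare Vasicek (1976) and Ranneby (1984). The next lemma holds for every sample of distinct points.

**Lemma 1.** *Suppose $2B\log N\le N$.*

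*(i) The $\chi^2$ divergence of (4) from the Dirichlet$(2,\dots,2)$ distribution is at most $e^{6\tau_n}-1$.*

*(ii) On the original scale, the marginal density of the sample is*

$$m(X)=c_{n,B}\,J_n\exp\{-B\widehat K_n+\vartheta\tau_n\},\qquad|\vartheta|\le2, \tag{6}$$

*where $c_{n,B}=\Gamma(B)B^NN^{-B}/\Gamma(2N)$ and $J_n=\prod_jf^*(X_j)\big/\prod_iV_i$.*

Let $F_n$ be the piecewise linear function with $F_n(x_k)=k/N$. It is within $1/n$ of the empirical distribution function. Let $W^\circ$ be a Brownian bridge. Convergence of posterior laws, written $\Rightarrow$, means that their bounded Lipschitz distance from the limit on $C[0,1]$ tends to zero in $F_0$-probability. The Bernstein–von Mises property is $\sqrt n(F-F_n)\Rightarrow W^\circ\circ F_0$.

**Theorem 2.** *Suppose that $B$ is fixed and $K(F_0:F^*)<\infty$, or that $B=B_n=o(\sqrt n)$ and $h$ is bounded. Then the total variation distance between the posterior of $D$ and the Dirichlet$(2,\dots,2)$ distribution tends to zero in probability, and*

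$$\sqrt n(F-F_n)\Rightarrow 2^{-1/2}\,W^\circ\circ F_0. \tag{7}$$

The true gap probabilities $\Delta$ have the Dirichlet$(1,\dots,1)$ sampling distribution, which is also the posterior proposed by Hill (1968). The ME prior doubles every parameter. The reason is that each gap must be crossed by a jump of $Q$, and the chance of such a jump is nearly proportional to $D_i$. This supplies the extra factors $D_i$ in (4).

Consequently, if $0<F_0(x)<1$, the equal-tailed 95% credible interval for $F(x)$ has limiting coverage $2\Phi(1.96/\sqrt2)-1=0.834$. The next result shows that learning $B$ does not help.

**Theorem 3.** *Let $h$ be continuous, positive and nonconstant on $[0,1]$. Give $B$ any prior on $(0,\infty)$, which may depend on $n$. Then the Bernstein–von Mises property fails.*

## 3. INFORMATION INDEX OF FIT

We now let the center $F^*$ vary and work on the original scale. For a candidate density $f$, let

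$$R_n(f)=\text{(total variation of }\log f\text{ on }[X_{(1)},X_{(n)}])+|\log f(X_{(1)})|+|\log V_0|+|\log V_n|,$$

where $V_0$ and $V_n$ are the probabilities that $f$ assigns to the two outer gaps.

**Theorem 4.** *(i) If $B$ is fixed and $K(F_0:F^*)<\infty$, then*

$$\frac{m(X)}{c_{n,B}J_n}\xrightarrow{p}\{1-ID(F_0:F^*)\}^B.$$

*(ii) Let $\{f_\theta\}$ be a measurable family of densities on $[0,1]$. Suppose that the functions $\log f_\theta$ and their derivatives are uniformly bounded and that the derivatives are equicontinuous. Let $\theta\sim\pi$ and $F\mid\theta\sim\mathcal E(B,F_\theta)$. Suppose $F_0$ has support $[0,1]$ and finite entropy. If $B$ is fixed, or if $B=o(\sqrt n)$ and $f_0$ is bounded, then the posterior of $\theta$ is at total variation distance $o_p(1)$ from the law proportional to*

$$\frac{\pi(d\theta)}{\sqrt{f_\theta(0)f_\theta(1)}}\prod_{j=1}^nf_\theta(X_j)^{B/(n+1)}. \tag{8}$$

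*For fixed $B$ it converges in total variation, in probability, to the law proportional to*

$$\frac{\pi(d\theta)}{\sqrt{f_\theta(0)f_\theta(1)}}\,\{1-ID(F_0:F_\theta)\}^B. \tag{9}$$

*(iii) Let $F_1^*,F_2^*$ have positive densities on the same interval, with $K(F_0:F_k^*)<\infty$. Suppose $B_n=o(n/\log n)$ and $R_n(f_k^*)=o_p(B_n)$ for $k=1,2$. Then the marginal densities under $\mathcal E(B_n,F_k^*)$ satisfy*

$$B_n^{-1}\log\frac{m_1(X)}{m_2(X)}\xrightarrow{p}K(F_0:F_2^*)-K(F_0:F_1^*).$$

The factor $J_n$ does not involve $B$. So in part (i) the index itself, and not only a difference of indices, is determined by the way the evidence varies with $B$. Bayes' rule also supplies the bias correction $\gamma$ in (5).

The conditions of part (ii) hold for any finite list of ME families with continuously differentiable moment functions on $[0,1]$ and compact parameter sets. A fixed $B$ acts as the effective sample size for comparing models, however large $n$ is.

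Apart from the endpoint factor, (8) and (9) are asymptotically the power posterior and the coarsened posterior of Miller and Dunson (2019). They obtain these by conditioning on a neighborhood of the data. Here they arise by conditioning on the data exactly.

The defect in Theorem 2 can be removed without losing Theorem 4.

**Corollary 1.** *Draw $G$ from an ME prior, or a mixture of ME priors. Given $G$, let $F$ be a Dirichlet process with parameter $AG$, where $A>0$ is fixed. Then, for distinct observations, all Bayes factors and the posterior of $\theta$ are the same as when the sample is drawn from $G$ directly. For every continuous $F_0$, the posterior of $F$ has the Bernstein–von Mises property in the supremum norm.*

## 4. OTHER ENTROPIES

The quantile process in Theorem 1 is a gamma subordinator conditioned to equal one at time one. Let $S$ be any subordinator without drift whose Lévy density $\nu$ has infinite mass. Call $\nu$ *regular* if it is positive and continuously differentiable on $(0,1]$ and, for some $\alpha\in(0,1)$ and $C<\infty$,

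$$|\nu'(v)|\le C\nu(v)/v,\qquad\nu(v)\le Cv^{-1-\alpha},\qquad0<v\le1. \tag{10}$$

Let $\mathcal L(\nu,F^*)$ be the prior under which $Q$ is $S$ conditioned on $S_1=1$.

The Cramér transform of $S_1$ attaches an entropy to each such prior, as in Gamboa and Gassiat (1997). For the gamma subordinator it integrates to a multiple of $K(F:F^*)$. For the stable subordinator with $Ee^{-sS_t}=\exp(-Bts^\alpha)$ it integrates to a multiple of $\int(f/f^*)^\rho\,dF^*$, where $\rho=1/(1-\alpha)$. This is the Tsallis or Rényi functional of order $\rho>1$. The proofs do not use this interpretation.

**Theorem 5.** *Let $\nu$ be regular and $\int h^{1+\alpha}<\infty$. Under $\mathcal L(\nu,F^*)$ there are distribution functions $\widetilde F_n$, computed from the data, such that*

$$\sup|\widetilde F_n-F_n|=O_p(n^{\alpha-1}),\qquad\sqrt n(F-\widetilde F_n)\Rightarrow2^{-1/2}\,W^\circ\circ F_0.$$

*In particular, (7) holds if $\alpha<1/2$.*

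**Theorem 6.** *(i) Let $\nu$ be regular, and regularly varying at zero with index $-1-\beta$. Let $F_0,F_1^*,F_2^*$ have continuous positive densities on $[0,1]$. Then the marginal densities under $\mathcal L(\nu,F_k^*)$ satisfy*

$$n^{-1}\log\frac{m_1(X)}{m_2(X)}\xrightarrow{p}\beta\,\{K(F_0:F_1^*)-K(F_0:F_2^*)\}.$$

*(ii) Let $S$ be the stable subordinator above, and let $h$ be continuous and positive on $[0,1]$. Then, uniformly in $x$,*

$$n^{1-\alpha}(\widetilde F_n-F_n)(x)\xrightarrow{p}b_\alpha\Big\{\int_0^xh^{1+\alpha}-F_0(x)\int_0^1h^{1+\alpha}\Big\},$$

*where $b_\alpha=-B\,\Gamma(1-\alpha)\Gamma(1+2\alpha)\cos(\pi\alpha)/\{2\Gamma(1+\alpha)\}$.*

For a stable subordinator $\beta=\alpha>0$. By part (i), the Bayes factor then favors the model that is *farther* from $F_0$, at an exponential rate, even when the other model is true. Shannon entropy is the boundary case $\beta=0$.

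In part (ii), $b_{1/2}=0$, so (7) holds for all orders $1<\rho\le2$. For $\rho>2$ and $F_0\ne F^*$, the posterior approaches $F_0$ at exactly the slower rate $n^{-1/\rho}$. Since $b_\alpha>0$ in this range, it moves mass toward the regions where $f_0/f^*$ is already large.

## 5. IMPLEMENTATION AND EXAMPLES

### 5.1. Implementation

The posterior under $\mathcal E(B,F^*)$ can be computed as follows.

1. Compute the model probabilities $V_i$ of the gaps between the ordered observations.
2. Simulate vectors $D$ from the Dirichlet$(2,\dots,2)$ distribution.
3. Give each vector the weight $\prod_iV_i^{BD_i}/\Gamma(1+BD_i)$. The mean weight times $\Gamma(B)B^NJ_n/\Gamma(2N)$ estimates $m(X)$.
4. If $F$ is needed inside the gaps, fill gap $i$ with an independent rescaled draw from the ME prior with strength $BD_i$.

By Lemma 1, the squared coefficient of variation of the weights is at most $e^{6\tau_n}-1$ when $2B\log N\le N$.

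### 5.2. Example

Let the data and the candidates be any exponential, gamma or lognormal distributions, the families used by Mazzuchi et al. (2008). All the informations are finite. Each candidate log density is piecewise monotone, and $R_n$ is bounded by a polynomial in $X_{(n)}$ and $|\log X_{(1)}|$. Hence $R_n=o_p(n^a)$ for every $a>0$, and Theorem 4(iii) applies with $B_n=n^a$ for any $0<a<1$.

For gamma data with shape two and scale one, the exponential model with the same mean has $K=\log2-\gamma=0.116$ and $ID=0.109$. The log Bayes factor in favor of the true gamma model is asymptotically $0.116\,B_n$.

## 6. CONCLUDING REMARKS

The ME principle determines a prior through the quantized information. Under the conditions above, this prior makes the information index govern posterior model probabilities, but it understates the uncertainty about $F$ by a factor of two in variance. The two-stage prior of Corollary 1 keeps the first property and removes the second.

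The results are univariate. The limit (9) is proved only on a compact interval, because on unbounded supports the extreme gaps can make $J_n$ depend strongly on the model. Theorem 4(iii) covers that case by letting $B$ grow.

## APPENDIX

Constants $c,C>0$ may change from line to line.

**Proof of Theorem 1.** The Dirichlet law with parameters $Bp_k$ satisfies (a) and (b), with $r_q(dv)=dv/\prod v_k$.

The converse adapts an argument of Diaconis and Ylvisaker (1979). Use the coordinates $\eta_k=\log(v_k/v_q)$ for $k<q$, and put $\Lambda(\eta)=\log(1+\sum e^{\eta_k})$, so that $v_k=\partial_k\Lambda$. By (b), $\mu_p=e^{Bp\cdot\eta-B\Lambda}r_q$ is a finite measure for every $p$. By (a),

$$\int(p_k-\partial_k\Lambda)\,e^{Bp\cdot\eta-B\Lambda}\,dr_q=0$$

for $(p_1,\dots,p_{q-1})$ in an open set. The left side is analytic on the complex tube over that set, so the identity also holds at $p+i\omega/B$ for all real $\omega$.

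This is the Fourier transform of the distributional equation $\partial_k\mu_p=B(p_k-\partial_k\Lambda)\mu_p$. Therefore $\partial_kr_q=0$ for all $k$, and $r_q$ is a multiple of $d\eta=dv/\prod v_k$. The finite-dimensional laws of $Q$ are thus Dirichlet. ∎

**Proof of Lemma 1.** Let $E_2$ denote expectation under the Dirichlet$(2,\dots,2)$ law, and put

$$Y=B\sum_i(D_i-1/N)\ell_i,\qquad Z=\sum_i\{\log\Gamma(1+BD_i)+\gamma BD_i\}.$$

By (4), the posterior has density $e^{Y-Z}/E_2e^{Y-Z}$ with respect to that law. The integral of $\prod D_i$ over the simplex is $1/\Gamma(2N)$, so

$$m(X)=\prod_jf^*(X_j)\int\Gamma(B)\prod_i\frac{V_i^{BD_i-1}}{\Gamma(BD_i)}\,dD=c_{n,B}J_n\,e^{-B\widehat K_n}E_2e^{Y-Z}.$$

For $x\ge0$ we have $0\le\log\Gamma(1+x)+\gamma x\le\pi^2x^2/12$. Also $E_2\sum D_i^2=3/(2N+1)$. Hence $Z\ge0$ and $E_2Z\le2\tau_n$. Since $E_2Y=0$, Jensen's inequality gives $E_2e^{Y-Z}\ge e^{-2\tau_n}$.

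Write $D_i=G_i/T$, where the $G_i$ are independent gamma variables with shape two. Their sum $T$ is independent of $D$ and has mean $2N$. Jensen's inequality in $T$ gives

$$E_2e^{2Y}\le E\exp\sum_ia_i(G_i-2)=\prod_i(1-a_i)^{-2}e^{-2a_i}\le e^{2\tau_n}.$$

The last step uses $a_i\le B\log N/N\le1/2$ and the bound $-\log(1-a)-a\le\min(a^2,|a|)$ for $a\le1/2$. Thus $E_2e^{2(Y-Z)}\le e^{2\tau_n}$ and $E_2e^{Y-Z}\le e^{\tau_n}$. Both assertions follow. ∎

The next lemma collects facts about spacings. Limits such as the one for $\widehat K_n$ are known (Shao and Hahn, 1995), and a proof is included for completeness.

**Lemma 2.** *(i) If $K(F_0:F^*)<\infty$, then $\widehat K_n\xrightarrow{p}K(F_0:F^*)$, and $\tau_n=o_p(B_n)$ whenever $B_n=o(n)$.*

*(ii) If $h$ is bounded, then $N^{-1}\sum\ell_i^2=O_p(1)$.*

*(iii) If $0<\alpha<1$ and $\int h^{1+\alpha}<\infty$, then $\sum V_i^{-\alpha}=O_p(n^{1+\alpha})$.*

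*Proof.* The $\Delta_i$ are uniform spacings, so $\Delta_i=E_i/\sum E_j$ for independent standard exponentials $E_i$. Since $V_i\ge\int_{\text{gap }i}h^{-1}dF_0$, every convex decreasing $\varphi$ satisfies

$$\varphi(V_i/\Delta_i)\le\Delta_i^{-1}\int_{\text{gap }i}\varphi(1/h)\,dF_0. \tag{A1}$$

Adjacent uniform order statistics $a<b$ have intensity $n(n-1)(1-b+a)^{n-2}$. Hence, for $g\ge0$ and $0\le\alpha<1$,

$$E\sum_{i=1}^{n-1}\Delta_i^{-1-\alpha}\int_{\text{gap }i}g\,dF_0\le n(n-1)\int_0^1s^{-\alpha}(1-s)^{n-2}ds\int g\,dF_0\le Cn^{1+\alpha}\int g\,dF_0. \tag{A2}$$

For integrable $g$, the terms $i=0$ and $i=n$ are $o_p(n^{1+\alpha})$. Taking $\varphi(x)=x^{-\alpha}$ and $g=h^\alpha$ proves (iii).

Next, $N^{-1}\sum e^{\ell_i}=1$, which controls the positive parts of the $\ell_i$. By (A1), the negative parts satisfy

$$\ell_i^-\le|\log(N\Delta_i)|+\Delta_i^{-1}\int_{\text{gap }i}\log^+h\,dF_0.$$

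This proves (ii). Applying (A2) with $\alpha=0$ and $g=(\log^+h-M)_+$ shows that, when $K$ is finite, for every $\delta>0$,

$$\lim_{M\to\infty}\limsup_nP\Big\{\frac1N\sum_i(|\ell_i|-M)_+>\delta\Big\}=0. \tag{A3}$$

Splitting the sum in (5) at $|\ell_i|=2M$ gives

$$\tau_n/B\le(1+4M^2)B/N+2N^{-1}\sum_i(|\ell_i|-M)_+.$$

Together with (A3), this proves the claim about $\tau_n$.

Almost surely, $F_0$ has derivative $h(X_1)>0$ at $X_1$, and the gap to the right of $X_1$ shrinks to that point. By exchangeability, for each $\delta>0$ the proportion of indices with $|\log(\Delta_i/V_i)-\log h(x_i)|>\delta$ tends to zero in probability. Property (A3) also holds for $\log(N\Delta_i)$ and for $\log h(x_i)$. Therefore

$$\frac1N\sum_i\ell_i=\frac1N\sum_i\log(N\Delta_i)-\frac1N\sum_{i=1}^n\log h(x_i)+o_p(1)\xrightarrow{p}-\gamma-K(F_0:F^*).\qquad∎$$

**Proof of Theorem 2.** In both cases $\tau_n\xrightarrow{p}0$ by Lemma 2. Lemma 1(i) then gives the convergence in total variation.

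Let $Z_n$ be the piecewise linear process with $Z_n(k/N)=\sqrt N\sum_{i<k}(D_i-1/N)$. Under the Dirichlet$(2,\dots,2)$ law, $D_i=G_i/T$ and $G_i/2$ has variance $1/2$. Donsker's theorem gives $Z_n\Rightarrow2^{-1/2}W^\circ$, and the same limit holds under the posterior. Since $F$ is monotone,

$$\sup\big|\sqrt N(F-F_n)-Z_n\circ F_n\big|\le\sqrt N\max_iD_i. \tag{A4}$$

The right side is at most $N^{-1/2}$ plus the largest increment of $Z_n$ over a grid step, so it tends to zero. Finally, $F_n\to F_0$ uniformly, which gives (7). ∎

**Proof of Theorem 3.** Suppose the property holds. Consider the joint law under which the sample comes from $F_0$ and $(B,F)$ comes from the posterior. Since $F_0$ is a homeomorphism of $[0,1]$, the process $Z_n$ converges weakly to $W^\circ$ under this law. We first show that $B/\sqrt N$ is tight.

*Step 1: pairing the gaps.* Choose $\delta>0$ and intervals $I,I'$ with $(1+\delta)^2\sup_Ih\le\inf_{I'}h$. There are two nonrandom blocks of $k=\lfloor c_1N\rfloor$ consecutive indices whose gaps lie in $I$ and $I'$, respectively, with probability tending to one. For $i$ in the first block and $j$ in the second, we then have $V_i/V_j\ge(1+\delta)^2E_i/E_j$. Pair the indices of the two blocks according to the ranks of the $E$'s within each block.

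The $r$th smallest of $k$ exponentials can be written $E_{(r)}=\sum_{l\le r}\xi_l/(k-l+1)$, with independent standard exponentials $\xi_l$. Let $\mu_r$ be its mean. The inequality of Hájek and Rényi (1955) gives

$$P\Big\{\max_{r\ge r_0}\Big|\frac{E_{(r)}}{\mu_r}-1\Big|>\epsilon\Big\}\le\frac1{\epsilon^2}\Big\{\frac{\operatorname{Var}E_{(r_0)}}{\mu_{r_0}^2}+\sum_{r>r_0}\frac1{(k-r+1)^2\mu_r^2}\Big\}\le\frac{C/r_0+o(1)}{\epsilon^2}.$$

For the last bound, use $\mu_r\ge r/k$ when $r\le k-\sqrt k$, and $\mu_r\ge c\log k$ otherwise. Hence, for large $r_0$ and with probability as near one as desired, every pair of rank at least $r_0$ has $V_i/V_j\ge1+\delta$. Call these pairs good.

*Step 2: one pair.* Condition on the data, on $B$, on the pair sums $s=D_i+D_j$, and on the unpaired coordinates. By (4), the ratios $t=D_i/s$ are independent, with densities proportional to

$$\frac{\kappa^{bt}}{\Gamma(bt)\,\Gamma(b(1-t))},\qquad b=Bs,\quad\kappa=V_i/V_j.$$

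The mean of $2t-1$ increases with $\kappa$. At $\kappa=1+\delta$ it is positive and continuous in $b$. It is asymptotic to $(b\log\kappa)/10$ as $b\to0$, and it tends to $(\kappa-1)/(\kappa+1)$ as $b\to\infty$ by Stirling's formula. So for a good pair, $D_i-D_j$ has conditional mean at least $c_2s\min(Bs,1)$ and conditional variance at most $s^2$.

*Step 3: tightness.* Suppose $\sup|Z_n|\le L$ and $n$ is large. Then, with $C_L$ depending on $L$ and $r_0$,

$$\max s\le\frac{C_L}{\sqrt N},\qquad\sum_{\rm good}s\ge c_1,\qquad\sum_{\rm good}(D_i-D_j)\le\frac{C_L}{\sqrt N}. \tag{A5}$$

The first two statements involve only the conditioning variables. Assume that they hold and that $B>M\sqrt N$, where $M\ge1$. Put $\mu=\sum_{\rm good}s\min(Bs,1)$.

The good pairs with $s\ge c_1/(2N)$ carry mass at least $c_1/2$, so $\mu\ge cM/\sqrt N$ for large $n$. Moreover, $s^2=s\min(Bs,1)\max(1/B,s)$, which gives $\sum_{\rm good}s^2\le\mu C_L/\sqrt N$. For large $M$, Chebyshev's inequality bounds the conditional probability of the third statement in (A5) by $C/M$, where $C$ depends on $L$ and $r_0$. Since $\sup|Z_n|$ is tight, so is $B/\sqrt N$.

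*Step 4: the contradiction.* By Step 3 and Lemma 2(ii), there is a constant $C$ such that, for large $n$, the event $\{\tau_n\le C,\ 2B\log N\le N\}$ has probability at least $3/4$. Let

$$\mathcal S_l=\Big\{z:\sum_{j=1}^l\big[z(j/l)-z((j-1)/l)\big]^2\ge3/4\Big\}.$$

As $l\to\infty$, $P(W^\circ\in\mathcal S_l)\to1$ and $P(2^{-1/2}W^\circ\in\mathcal S_l)\to0$. Lemma 1(i) and the Cauchy–Schwarz inequality give

$$\limsup_nP(Z_n\in\mathcal S_l)\le\tfrac14+e^{3C}P(2^{-1/2}W^\circ\in\mathcal S_l)^{1/2}.$$

For large $l$, this contradicts the convergence of $Z_n$ to $W^\circ$. ∎

**Proof of Theorem 4.** Part (i) follows from (6) and Lemma 2(i).

(ii) Here $x_i$ denotes the ordered data on the original scale, and $d_i=x_{i+1}-x_i$. Since $F_0$ has full support, $\max d_i\to0$. Equicontinuity of the derivatives gives, uniformly in $i$ and $\theta$,

$$\log V_i(\theta)=\log d_i+\tfrac12\{\log f_\theta(x_i)+\log f_\theta(x_{i+1})\}+o(d_i).$$

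Summing over $i=0,\dots,n$, we obtain

$$\sum_i\log V_i(\theta)=\sum_i\log d_i+\sum_j\log f_\theta(X_j)+\tfrac12\log\{f_\theta(0)f_\theta(1)\}+o(1).$$

Also, $\ell_i(\theta)-\log(Nd_i)$ is uniformly bounded. So the bounds in the proof of Lemma 2, applied with the uniform center, give $\sup_\theta\tau_n\xrightarrow{p}0$. Substitution in (6) yields, uniformly in $\theta$,

$$m_\theta(X)=C_n(X)\,\{f_\theta(0)f_\theta(1)\}^{-1/2}\prod_jf_\theta(X_j)^{B/N}\,\{1+o_p(1)\},$$

where $C_n(X)$ is free of $\theta$. This proves (8). The functions $\log f_\theta$ are bounded and equicontinuous, so they obey the uniform law of large numbers. This gives (9).

(iii) On an interior gap, $\log V_i$ differs from $\log(X_{(i+1)}-X_{(i)})+\log f_k^*(X_{(i+1)})$ by at most the oscillation of $\log f_k^*$ on that gap. Hence, for each candidate,

$$\Big|\log J_n+\sum_{i=1}^{n-1}\log(X_{(i+1)}-X_{(i)})\Big|\le R_n(f_k^*).$$

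The sum is the same for both candidates. Take the ratio of the two expressions (6), divide its logarithm by $B_n$, and apply Lemma 2(i). ∎

**Proof of Corollary 1.** Given a continuous $G$, the probability of $n$ distinct observations depends only on $A$ and $n$. On that event the observations are a sample from $G$ (Antoniak, 1974). This proves the first statement.

Given $G$ and the data, $F=(1-\omega)F^{\rm b}+\omega F'$. Here $F^{\rm b}$ is a Bayesian bootstrap distribution, $F'$ is a distribution function, and $\omega$ has the Beta$(A,n)$ law. Thus $\sup|F-F^{\rm b}|=O_p(1/n)$. The Bayesian bootstrap has the required limit $W^\circ\circ F_0$ (Lo, 1987). ∎

For Theorems 5 and 6 we need to show that a gap is crossed by a single jump. The decomposition at the largest jump is standard; see Perman (1993).

**Lemma 3.** *If $\nu$ is regular, $S_t$ has a density $q_t$ that is positive and continuous on $(0,1]$. For some $p\ge2$, the ratio $w_t(v)=q_t(v)/\{t\nu(v)\}$ satisfies*

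$$1-Cz\le w_t(v)\le1+C(z+z^p),\qquad z=tv^{-\alpha},\quad t>0,\quad0<v\le1.$$

*Proof.* Let $H_t$ be the largest jump up to time $t$. The Mecke formula for the Poisson process of jumps gives

$$q_t(v)=t\,E\big[\nu(v-S_t)\,1\{H_t<v-S_t\}\big].$$

By (10), $(y/v)^C\le\nu(y)/\nu(v)\le(v/y)^C$ for $y\le v$.

On $\{S_t<v/2\}$ the indicator equals one and $|\nu(v-S_t)/\nu(v)-1|\le CS_t/v$. Moreover,

$$E\min(S_t/v,1)\le t\int\min(y/v,1)\,\nu(y)\,dy\le Cz.$$

So this event contributes $1+O(z)$ to $w_t(v)$. It has positive probability because $S$ has no drift, and hence $q_t(v)>0$.

For $l\ge1$, consider the event $2^{-l-1}v<v-S_t\le2^{-l}v$. Its contribution is at most $2^{C(l+1)}P(S'\ge v/2)$, where $S'$ is the sum of the jumps smaller than $y=2^{-l}v$. We have $ES'\le Cty^{1-\alpha}$. The Chernoff bound $P(S'\ge a)\le(eES'/a)^{a/y}$ therefore bounds the total of these contributions by

$$\sum_{l\ge1}2^{C(l+1)}\min\Big\{1,\big(Cz\,2^{-l(1-\alpha)}\big)^{2^{l-1}}\Big\}.$$

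For small $z$ this series is $O(z)$. Otherwise, split it at the first $l$ with $Cz2^{-l(1-\alpha)}\le1/2$. The earlier terms sum to at most $Cz^p$, and the later ones sum to at most a constant.

The series converges locally uniformly in $v$, which gives uniform integrability. The Mecke formula also shows that $S_t+H_t$ has no atoms. Continuity of $q_t$ follows. ∎

By continuity, the Chapman–Kolmogorov equations hold everywhere on $(0,1]$. The bridge $Q$ is therefore well defined, with increment densities $\prod_kq_{p_k}(v_k)/q_1(1)$. Its law on $[0,u]$, for $u<1$, is absolutely continuous with respect to that of $S$, so $Q$ is strictly increasing.

**Proof of Theorem 5.** As in (4), the posterior density of $D$ is proportional to $\prod_iq_{D_i}(V_i)$. Put

$$\epsilon_i=V_i^{-\alpha}/N,\qquad\bar\epsilon=N^{-1}\sum_i\epsilon_i.$$

By Lemma 2(iii), $\bar\epsilon=O_p(n^{\alpha-1})$. Passing to subsequences, we may fix data sequences along which $\bar\epsilon\to0$ and $F_n\to F_0$ uniformly.

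*Step 1: independent variables.* For $\lambda\in[1,3]$, let $Y_0,\dots,Y_n$ be independent, with densities

$$g_i(y)=A_i^{-1}\,y\,w_{y/N}(V_i)\,e^{-\lambda y},\qquad y>0.$$

For any $\lambda$, the posterior law of $ND$ is the law of $(Y_i)$ given $\sum Y_i=N$. We claim that

$$\big|\log A_i+2\log\lambda\big|+\sum_{k=1}^3\big|EY_i^k-(k+1)!\,\lambda^{-k}\big|\le C\epsilon_i. \tag{A6}$$

If $\epsilon_i$ is at most a small constant $c_0$, this follows by integrating the bounds of Lemma 3 with $z=\epsilon_iy$. In that case $g_i$ is also uniformly bounded, and bounded below on $[1,2]$.

If $\epsilon_i>c_0$, integration over $y\le c/\epsilon_i$ gives $A_i\ge c\epsilon_i^{-2}$. The upper bound of Lemma 3 then gives $A_i\le C\epsilon_i^p$ and $P(Y_i>y)\le C\epsilon_i^{p+2}e^{-y/2}$. Hence $EY_i^k\le C\log^k(2+\epsilon_i)$, and (A6) holds again.

The sum $\sum EY_i$ is continuous and decreasing in $\lambda$. By (A6), it equals $N$ at a value $\lambda=2+O(\bar\epsilon)$. Fix this value and write $\mu_i=EY_i$. Then

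$$\sum|\mu_i-1|+\sum|\operatorname{Var}Y_i-\tfrac12|\le CN\bar\epsilon,\qquad\sum EY_i^3\le CN,\qquad\max\mu_i\le C\log N. \tag{A7}$$

Let $\widetilde F_n$ be piecewise linear with $\widetilde F_n(x_k)=N^{-1}\sum_{i<k}\mu_i$. If no such $\lambda$ exists, which has probability tending to zero, set $\widetilde F_n=F_n$. By (A7), $\sup|\widetilde F_n-F_n|\le C\bar\epsilon$.

*Step 2: a local limit.* Let $\widetilde Z_n$ be piecewise linear with $\widetilde Z_n(k/N)=N^{-1/2}\sum_{i<k}(Y_i-\mu_i)$. By (A7) and the invariance principle under Lyapunov's condition, $\widetilde Z_n$ converges to $2^{-1/2}$ times Brownian motion.

Consider the increment of $\widetilde Z_n$ over a block of indices whose size is asymptotically a positive multiple of $N$. All but $o(N)$ of these indices have $\epsilon_i\le c_0$. For such an index, the bounds on $g_i$ imply that its characteristic function $\phi_i$ satisfies

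$$|\phi_i(t)|\le e^{-c\min(t^2,1)},\qquad\int|\phi_i|^2\le C.$$

So the characteristic function of the increment is at most $e^{-ct^2}$ in modulus for $|t|\le\sqrt N$. The integral of its modulus over $|t|>\sqrt N$ is $O(\sqrt Ne^{-cN})$. By Fourier inversion, the density of the increment converges uniformly to the corresponding normal density.

*Step 3: conditioning.* Let $k/N\to u<1$. Given $\widetilde Z_n(1)=0$, the law of the process on $[0,k/N]$ has density

$$\psi_{k,n}\big(-\widetilde Z_n(k/N)\big)\big/\psi_{0,n}(0)$$

with respect to its unconditional law, where $\psi_{k,n}$ is the density of $\widetilde Z_n(1)-\widetilde Z_n(k/N)$. By Step 2, this ratio converges uniformly to the one that turns Brownian motion into a Brownian bridge.

The conditioned process therefore converges to $2^{-1/2}W^\circ$ on each $[0,u]$. The same argument run from the right endpoint gives tightness on $[0,1]$. Finally, (A4) holds with $\widetilde F_n$ and $\widetilde Z_n$ in place of the centering $F_n$ and of $Z_n$, and its right side tends to zero by (A7). ∎

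**Proof of Theorem 6.** (i) For either candidate,

$$m(X)=\frac{\prod_jf^*(X_j)\prod_i\nu(V_i)}{q_1(1)}\int\prod_iD_i\,w_{D_i}(V_i)\,dD.$$

The integral equals $N^{1-2N}e^{\lambda N}\big(\prod_iA_i\big)N^{-1/2}\psi_{0,n}(0)$. By (A6) and Step 2 of the preceding proof, its logarithms for the two candidates differ by $o_p(n)$.

The ratios $V_i^{(1)}/V_i^{(2)}$ of the candidates' gap probabilities stay in a compact subset of $(0,\infty)$, and the largest gap tends to zero. The uniform convergence theorem for regularly varying functions and the continuity of the densities give

$$\sum_i\log\frac{\nu(V_i^{(1)})}{\nu(V_i^{(2)})}=-(1+\beta)\sum_j\log\frac{f_1^*(X_j)}{f_2^*(X_j)}+o_p(n).$$

Thus $\log(m_1/m_2)=-\beta\sum_j\log(f_1^*/f_2^*)(X_j)+o_p(n)$. The law of large numbers completes this part.

(ii) The stable density has the convergent expansion (Feller, 1971, Section XVII.6)

$$q_t(v)=\frac1\pi\sum_{k\ge1}(-1)^{k+1}\frac{\Gamma(1+k\alpha)}{k!}\sin(\pi k\alpha)\,(Bt)^kv^{-1-k\alpha}.$$

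Together with Lemma 3, this gives

$$w_t(v)=1+aBz+O(z^2+z^p),\qquad a=-\frac{\Gamma(1+2\alpha)\cos(\pi\alpha)}{\Gamma(1+\alpha)}.$$

Integrate this when $\epsilon_i\le c_0$, and use (A6) otherwise. The result is

$$\mu_i=\frac2\lambda+\frac{2aB}{\lambda^2}\,\epsilon_i+O\{\epsilon_i\min(\epsilon_i,1)\}.$$

Now $V_i=\Delta_i/h(x_i')$ for some $x_i'$ in gap $i$, and $EE_i^{-\alpha}=\Gamma(1-\alpha)<\infty$. By dominated convergence, the average of the error terms is $o_p(n^{\alpha-1})$. By the law of large numbers, uniformly in $x$,

$$N^{-\alpha}\sum_{i:\,x_{i+1}\le x}\epsilon_i\xrightarrow{p}\Gamma(1-\alpha)\int_0^xh^{1+\alpha}.$$

Since the $\mu_i$ average to one, $\mu_i-1$ equals $(2aB/\lambda^2)(\epsilon_i-\bar\epsilon)$ up to errors whose average absolute value is $o_p(n^{\alpha-1})$. Summing over $i$ and using $\lambda\xrightarrow{p}2$ gives the result. ∎

## REFERENCES

- Antoniak, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Annals of Statistics* 2:1152–1174.
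- Carota, C., Parmigiani, G. (1996). On Bayes factors for nonparametric alternatives. In: *Bayesian Statistics 5*. Oxford: Oxford University Press, pp. 507–511.
- De Blasi, P., Lijoi, A., Prünster, I. (2013). An asymptotic analysis of a class of discrete nonparametric priors. *Statistica Sinica* 23:1299–1321.
- Diaconis, P., Ylvisaker, D. (1979). Conjugate priors for exponential families. *Annals of Statistics* 7:269–281.
- Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II. 2nd ed. New York: Wiley.
- Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Annals of Statistics* 1:209–230.
- Gamboa, F., Gassiat, E. (1997). Bayesian methods and maximum entropy for ill-posed inverse problems. *Annals of Statistics* 25:328–350.
- Hájek, J., Rényi, A. (1955). Generalization of an inequality of Kolmogorov. *Acta Mathematica Academiae Scientiarum Hungaricae* 6:281–283.
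- Hill, B. M. (1968). Posterior distribution of percentiles: Bayes' theorem for sampling from a population. *Journal of the American Statistical Association* 63:677–691.
- Hjort, N. L., Petrone, S. (2007). Nonparametric quantile inference using Dirichlet processes. In: *Advances in Statistical Modeling and Inference*. Singapore: World Scientific, pp. 463–492.
- Hjort, N. L., Walker, S. G. (2009). Quantile pyramids for Bayesian nonparametrics. *Annals of Statistics* 37:105–131.
- James, L. F. (2008). Large sample asymptotics for the two-parameter Poisson–Dirichlet process. *IMS Collections* 3:187–199.
- Linero, A. R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.
- Lo, A. Y. (1987). A large sample study of the Bayesian bootstrap. *Annals of Statistics* 15:360–375.
- Mazzuchi, T. A., Soofi, E. S., Soyer, R. (2008). Bayes estimate and inference for entropy and information index of fit. *Econometric Reviews* 27:428–456.
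- Miller, J. W., Dunson, D. B. (2019). Robust Bayesian inference via coarsening. *Journal of the American Statistical Association* 114:1113–1125.
- Perman, M. (1993). Order statistics for jumps of normalised subordinators. *Stochastic Processes and Their Applications* 46:267–281.
- Ranneby, B. (1984). The maximum spacing method. An estimation method related to the maximum likelihood method. *Scandinavian Journal of Statistics* 11:93–112.
- Shao, Y., Hahn, M. G. (1995). Limit theorems for the logarithm of sample spacings. *Statistics and Probability Letters* 24:121–132.
- Skilling, J. (1989). Classic maximum entropy. In: *Maximum Entropy and Bayesian Methods*. Dordrecht: Kluwer, pp. 45–52.
- Soofi, E. S., Ebrahimi, N., Habibullah, M. (1995). Information distinguishability with application to analysis of failure data. *Journal of the American Statistical Association* 90:657–668.
- Vasicek, O. (1976). A test for normality based on sample entropy. *Journal of the Royal Statistical Society B* 38:54–59.
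- von Renesse, M.-K., Sturm, K.-T. (2009). Entropic measure and Wasserstein diffusion. *Annals of Probability* 37:1114–1191.
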